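\documentclass[preprint,12pt,number,sort&compress]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{de}{Definition}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for the Riemannian proximal gradient method with inexact oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Huang, Xie, Qi, Yang and Zhang recently studied the Riemannian proximal gradient method with an inexact first-order oracle (RPG-IO). Under the Riemannian Kurdyka--{\L}ojasiewicz (KL) property, they showed that its iterates converge to a stationary point and derived convergence rates. We give a short, self-contained proof of both results. It rests on one alternative: a merit value either is at most the tail sum of the oracle errors or satisfies an error-free KL inequality. Convergence follows by telescoping, and all the rates follow from one induction. The KL property is needed at only one accumulation point, and neither compactness nor quasi-additivity is required. The rates improve on the original ones when the oracle errors dominate. For oracles of degree zero, we show that an upper bound on the step sizes, which the original proof uses implicitly, cannot be omitted.
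\end{abstract}

\end{frontmatter}

\section{Introduction}

Many problems in statistics and signal processing, such as sparse principal component analysis, ask for the minimum of a nonsmooth function over a manifold \cite{Chen-2020}. We study the composite model
\begin{equation}\label{eq:problem}
\min_{x\in\M} F(x):=f(x)+h(x),
\end{equation}
in which $\M$ is a finite-dimensional Riemannian manifold, $f$ has a locally Lipschitz gradient, and $h$ is locally Lipschitz.

On $\mathbb{R}^n$, the standard tool for \eqref{eq:problem} is the proximal gradient method \cite{Beck-2017}. In \cite{Chen-2020}, Chen et al.\ carried it over to the Stiefel manifold by posing the proximal subproblem in a tangent space. In \cite{Huang-Wei}, Huang and Wei composed $h$ with a retraction, which gives a method on any manifold. They proved that its iterates converge under a Riemannian Kurdyka--{\L}ojasiewicz (KL) property.

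Gradients are often known only approximately. In \cite{Devolder-2014}, Devolder et al.\ modelled this by an additive error in the quadratic upper bound for $f$. In \cite{Nabou-2025}, Nabou et al.\ let that error scale with the $q$-th power of the step. In \cite{RPGIO}, Huang et al.\ combined this oracle with the method of \cite{Huang-Wei} and named the result RPG-IO. Their main theorem \cite[Theorem 4.7]{RPGIO} asserts that the whole sequence of iterates converges under the KL property, and \cite[Theorem 4.9]{RPGIO} gives the rates.

The difficulty is that RPG-IO need not decrease $F$. Following \cite{Li-2023,Zhou-2025}, the proof in \cite{RPGIO} adds the tail sum of the errors to $F$, and assumes quasi-additivity of the desingularizing function to separate the two terms again. It uniformizes the KL property over the accumulation points, imports two geometric lemmas from \cite{Huang-Wei}, and sums a recursion that links consecutive steps. The rates then require a four-case lemma on perturbed recursions and a further case analysis of the exponents.

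Three recent preprints dispense with quasi-additivity for other algorithms; we describe them from their statements and their own summaries of the proofs. In \cite{Zhang-2026}, Zhang obtained a KL principle with error tails by means of the uniformized KL property and a supermartingale argument. In \cite{Xu-2026}, Xu et al.\ treated weakly convex functions, using uniformization and a lemma on perturbed recursions. The closest work is \cite{MPA-2026}, where Mordukhovich and P\'erez-Aros analyzed proximal random reshuffling in $\mathbb{R}^n$ with diminishing step sizes. They assume a one-sided KL inequality at one accumulation point and sort the indices according to whether the objective gap or the error tail dominates. Their rates also come from separate recursion lemmas.

In this paper, we reduce both theorems of \cite{RPGIO} to a single statement. Let $A_k$ be the error tail, $v_k$ a suitable decreasing merit value, and $\varrho$ the desingularizing function. Near an accumulation point, for a constant $b$,
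\begin{equation}\label{eq:intro}
v_k\le A_k\qquad\text{or}\qquad b\,\varrho'(v_k)\sqrt{v_k-v_{k+1}}\ge1 .
\end{equation}
This has the following consequences.
\begin{itemize}
\item Each step is bounded directly by a telescoping difference, with no reference to the preceding step. Convergence follows without uniformization, compactness, quasi-additivity, or an induction that traps the iterates in a ball (Theorem~\ref{thm:convergence}).
\item One induction gives the rates for all KL exponents, with no recursion lemma. The rates are at least as good as those of \cite{RPGIO} and hold for a wider range of errors (Theorem~\ref{thm:rate}).
\end{itemize}
We also correct one point in the statements of \cite{RPGIO}. For $q=0$ they are false unless the step sizes are assumed bounded above (Example~1). For $q>0$ that bound is automatic.

Several ingredients are borrowed. Correcting the energy by an error tail is classical for perturbed gradient flows \cite{Huang-Takac}, and is used for algorithms in \cite{Li-2023}. The comparison of the gap with the tail appears in \cite{MPA-2026}. Bounding a step with a large energy drop through the square root of the energy is an idea of Merlet and Pierre \cite{Merlet-Pierre}. Raising the KL exponent to match the errors is done in \cite{Qiu-2024,Xu-2026}, and passing to a negative power of a decreasing sequence is standard \cite{Attouch-Bolte}. Our contribution is to combine these devices in \eqref{eq:intro}, so that the remaining machinery becomes unnecessary.

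Section 2 fixes the notation, and Section 3 states the method and the assumptions. Section 4 contains the proofs and two examples. Section 5 concludes.

\section{Notation and preliminaries}

We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\dist$ for the Riemannian metric, norm and distance. A retraction is a smooth map $R:T\M\to\M$ with $R_x(0)=x$ and $DR_x(0)=\mathrm{id}$ \cite{Absil-2008}. For $\eta\in T_x\M$ we put $\T_\eta:=DR_x(\eta)$. Its adjoint is $\T_\eta^{\sharp}$, and the inverse of the adjoint is $\T_\eta^{-\sharp}$.

A vector field is locally Lipschitz if its components in each chart are. This agrees with the definition by parallel transport used in \cite{RPGIO}, because in a chart the transport along a short geodesic of length $s$ is $I+\bigO(s)$.

As in \cite{RPGIO}, $\partial$ is the Clarke subdifferential of a locally Lipschitz function, with $\partial h(x):=\partial(h\circ R_x)(0)$ on $\M$. A point $x$ is stationary for $F$ if $0\in\partial F(x)$. We use three standard rules \cite{Clarke-1990,Hosseini-2011}.
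\begin{description}
\item[(R1)] If $\phi$ is $C^1$ and $\psi$ is locally Lipschitz, on $\M$ or on a tangent space, then $\partial(\phi+\psi)=\grad\phi+\partial\psi$.
\item[(R2)] If $\T_\eta$ is invertible, then $\partial(h\circ R_x)(\eta)=\T_\eta^{\sharp}\,\partial h(R_x(\eta))$.
\item[(R3)] The graph of $\partial F$ is closed in $T\M$.
\end{description}
These rules also hold for the limiting subdifferential of a merely continuous $h$ \cite{Rockafellar-Wets}, so the proofs cover that setting too.

Following \cite{Huang-Wei}, we call $h$ retraction-convex if
\[
h(R_x(\eta))\ge h(R_x(\xi))+\langle\zeta,\eta-\xi\rangle
\]
for all $x\in\M$, $\xi,\eta\in T_x\M$ and $\zeta\in\partial(h\circ R_x)(\xi)$.

\section{The inexact oracle and the RPG-IO method}

\begin{de}\label{de:oracle}
\cite{RPGIO} Let $q\in[0,2)$ and $\delta,L\ge0$. A vector $g\in T_x\M$ is a $(\delta,L)$-oracle of degree $q$ for $f$ at $x$ if
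\begin{equation}\label{eq:oracle}
f(R_x(\eta))\le f(x)+\langle g,\eta\rangle+\frac L2\|\eta\|^2+\delta\|\eta\|^q,
\qquad\forall\,\eta\in T_x\M .
\end{equation}
\end{de}

\begin{algorithm}[htb]
\caption{RPG-IO \cite{RPGIO}}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\M$ and $q\in[0,2)$
\For{$k=0,1,\dots$}
\State Take $t_k>0$ and a $(\delta_k,L_k)$-oracle $g_k$ of degree $q$ for $f$ at $x_k$.
\State Put $\ell_k(\eta):=\langle g_k,\eta\rangle+\frac1{2t_k}\|\eta\|^2+h(R_{x_k}(\eta))$.
\State Find $\eta_k\in T_{x_k}\M$ with $0\in\partial\ell_k(\eta_k)$ and $\ell_k(\eta_k)\le\ell_k(0)$.
\State Put $x_{k+1}:=R_{x_k}(\eta_k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

We analyze Algorithm~\ref{alg} under the following conditions.

\begin{assump}\label{assump}
There are positive constants $\rho$, $C_q$, $t_{\min}$ and $t_{\max}$ such that, for all $k$:
\begin{description}
\item[(1)] $\delta_k>0$, $\ \sum_{i}\delta_i^{\frac2{2-q}}<\infty$, and $\|g_k-\grad f(x_k)\|\le C_q\,\delta_k^{\frac1{2-q}}$;
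\item[(2)] $t_{\min}\le t_k\le t_{\max}$ and $t_k(L_k+q\rho)\le\lambda$, where either $\lambda=\frac12$, or $\lambda=1$ and $h$ is retraction-convex.
\end{description}
\end{assump}

\noindent\textbf{Remark:}
Apart from $t_k\le t_{\max}$, all these conditions are hypotheses of \cite[Theorem 4.7]{RPGIO}. That bound follows from the others when $q>0$, with $t_{\max}=1/(q\rho)$, and also when $\inf_kL_k>0$. The proof in \cite{RPGIO} divides by $q\rho$, and Example~1 shows that the theorem fails for $q=0$ without such a bound. That proof also applies the gradient estimate in (1) with the exponent $\frac2{2-q}$; we use only the assumed exponent $\frac1{2-q}$.

\medskip
We measure the errors by $e_k>0$ and their tails $A_k$, where
\begin{equation}\label{eq:errors}
e_k^2:=\frac{2-q}{2\rho^{\frac q{2-q}}}\,\delta_k^{\frac2{2-q}},
\qquad A_k:=\sum_{i\ge k}e_i^2 .
\end{equation}
The arithmetic--geometric mean inequality with weights $\frac q2$ and $\frac{2-q}2$ gives, as in \cite{Nabou-2025},
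\begin{equation}\label{eq:young}
\delta_k\|\eta\|^q\le\frac{q\rho}2\|\eta\|^2+e_k^2 .
\end{equation}

\section{Convergence analysis of RPG-IO}

Throughout this section, $\{x_k\}$ is generated by Algorithm~\ref{alg} and $\bar x$ is one of its accumulation points. Our merit value is
\begin{equation}\label{eq:merit}
v_k:=\tfrac14\big(F(x_k)-F(\bar x)+2A_k\big).
\end{equation}
The tail is counted twice so that the decrease of $v_k$ controls the oracle error as well as the step.

\subsection{Basic estimates}

\begin{lem}\label{lem:descent}
Under Assumption~\ref{assump}, $v_k$ decreases strictly to $0$, and $d_k:=\sqrt{v_k-v_{k+1}}$ satisfies
\begin{equation}\label{eq:descent}
\frac{\|\eta_k\|^2}{4t_{\max}}+e_k^2\le4d_k^2 .
\end{equation}
\end{lem}

\begin{proof}
By (R1), the stationarity of $\eta_k$ means that
\begin{equation}\label{eq:optimality}
-\big(g_k+\eta_k/t_k\big)\in\partial(h\circ R_{x_k})(\eta_k).
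\end{equation}
We have
\[
\langle g_k,\eta_k\rangle+h(x_{k+1})-h(x_k)\le-\frac{\lambda}{t_k}\|\eta_k\|^2 .
\]
For $\lambda=\frac12$ this is the condition $\ell_k(\eta_k)\le\ell_k(0)$. For $\lambda=1$ it is retraction-convexity with $\xi=\eta_k$, $\eta=0$ and the subgradient \eqref{eq:optimality}. Adding \eqref{eq:oracle}, and using \eqref{eq:young} and $L_k+q\rho\le\lambda/t_k$, we get
\[
F(x_{k+1})\le F(x_k)-\frac{\lambda}{2t_k}\|\eta_k\|^2+e_k^2 .
\]
Since $4(v_k-v_{k+1})=F(x_k)-F(x_{k+1})+2e_k^2$, this gives $v_k>v_{k+1}$ and \eqref{eq:descent}. Finally, $v_k\to0$ along a subsequence converging to $\bar x$, and hence along the whole sequence.
\end{proof}

Near $\bar x$, the number $d_k$ also controls the distance travelled and a subgradient at the new point.

\begin{lem}\label{lem:local}
Let Assumption~\ref{assump} hold, and let $U$ be a neighborhood of $\bar x$. There are $\tau>0$, $b\ge2$ and $k_0$ such that, whenever $k\ge k_0$ and $\dist(x_k,\bar x)<\tau$,
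\begin{equation}\label{eq:local}
x_{k+1}\in U,\qquad \dist(x_k,x_{k+1})\le b\,d_k,\qquad
\dist(0,\partial F(x_{k+1}))\le b\,d_k .
\end{equation}
\end{lem}

\begin{proof}
Shrink $U$ to a coordinate ball on which $\grad f$ is Lipschitz and the metric is uniformly equivalent to the Euclidean one, and compute in these coordinates. For small $\tau$, the set
\[
\{(x,\eta):\dist(x,\bar x)\le\tau,\ \|\eta\|\le\tau\}
\]
is compact, $R$ maps it into $U$, and $\T_\eta$ is invertible on it. There $R_x(\eta)$ and $\T_\eta^{-\sharp}$ are smooth in $(x,\eta)$, and at $\eta=0$ they equal $x$ and $I$.

By Lemma~\ref{lem:descent}, $\|\eta_k\|+e_k=\bigO(d_k)$ and $d_k\to0$. Choose $k_0$ so that $\|\eta_k\|\le\tau$ for $k\ge k_0$. For the indices in the statement we then have, with uniform constants,
\[
x_{k+1}=x_k+\bigO(d_k),\qquad
\T_{\eta_k}^{-\sharp}=I+\bigO(d_k),\qquad
g_k+\frac{\eta_k}{t_k}=\grad f(x_k)+\bigO(d_k).
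\]
The last relation uses Assumption~\ref{assump}(1) and $t_k\ge t_{\min}$. The first gives the bound on $\dist(x_k,x_{k+1})$. By \eqref{eq:optimality}, (R2) and (R1),
\[
\grad f(x_{k+1})-\T_{\eta_k}^{-\sharp}\big(g_k+\eta_k/t_k\big)\in\partial F(x_{k+1}).
\]
This vector equals $\grad f(x_{k+1})-\grad f(x_k)+\bigO(d_k)=\bigO(d_k)$.
\end{proof}

\subsection{Sequential convergence under the Riemannian KL property}

\begin{de}\label{de:KL}
A desingularizing function is a continuous concave function $\varrho:[0,\varepsilon)\to[0,\infty)$ that vanishes at $0$ and is $C^1$ with $\varrho'>0$ on $(0,\varepsilon)$. We say that $F$ has the KL property at $\bar x$ with $\varrho$ if, for some neighborhood $U$ of $\bar x$,
\begin{equation}\label{eq:KL}
\varrho'\big(F(x)-F(\bar x)\big)\,\dist(0,\partial F(x))\ge1
\end{equation}
for all $x\in U$ with $0<F(x)-F(\bar x)<\varepsilon$.
\end{de}

This one-sided condition is weaker than the two-sided one in \cite{RPGIO}. It persists when $\varrho$ is replaced by a desingularizing function with a larger derivative. Adding $2\sqrt u$ to $\varrho(u)$, we can therefore always arrange that
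\begin{equation}\label{eq:normal}
\varrho'(u)\ge u^{-1/2},\qquad 0<u<\varepsilon .
\end{equation}

The next lemma is the alternative \eqref{eq:intro}. Take $\tau$, $b$ and $k_0$ from Lemma~\ref{lem:local} for the neighborhood $U$ in Definition~\ref{de:KL}, and increase $k_0$ so that $4v_{k_0}<\varepsilon$ and $A_{k_0}<\varepsilon$.

\begin{lem}\label{lem:key}
Let Assumption~\ref{assump} hold, and let $F$ have the KL property at $\bar x$ with a function $\varrho$ satisfying \eqref{eq:normal}. If $k\ge k_0$, $\dist(x_k,\bar x)<\tau$ and $v_k>A_k$, then
\begin{equation}\label{eq:key}
b\,d_k\,\varrho'(v_k)\ge1 .
\end{equation}
\end{lem}

\begin{proof}
Put $G:=F(x_{k+1})-F(\bar x)$, so that $G<4v_{k+1}<\varepsilon$. Since $A_{k+1}<v_k$,
\[
G+4d_k^2=4v_k-2A_{k+1}>2v_k .
\]
Hence $G>v_k$ or $4d_k^2>v_k$. In the first case, \eqref{eq:KL}, \eqref{eq:local} and the monotonicity of $\varrho'$ give $1\le b\,d_k\,\varrho'(G)\le b\,d_k\,\varrho'(v_k)$. In the second, \eqref{eq:normal} gives $1<2d_kv_k^{-1/2}\le b\,d_k\,\varrho'(v_k)$.
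\end{proof}

We can now prove the main theorem. In its hypothesis, the finitely many terms with $A_k\ge\varepsilon$ are omitted from the series.

\begin{thm}\label{thm:convergence}
Let Assumption~\ref{assump} hold, and let $F$ have the KL property with $\varrho$ at an accumulation point $\bar x$ of $\{x_k\}$. If
\begin{equation}\label{eq:summable}
\sum_k\frac1{\varrho'(A_k)}<\infty,
\end{equation}
then $x_k\to\bar x$, $\ \sum_k\dist(x_k,x_{k+1})<\infty$, and $\bar x$ is a stationary point of $F$.
\end{thm}

\begin{proof}
Enlarging $\varrho'$ preserves \eqref{eq:summable}, so we may assume \eqref{eq:normal}. For $k\ge k_0$ put
\[
E_k:=b^2\varrho(v_k)+b\sum_{i\ge k}\frac1{\varrho'(A_i)} .
\]
This sequence decreases to $0$.

Let $k\ge k_0$ and $\dist(x_k,\bar x)<\tau$. If $d_k\,\varrho'(A_k)>1$, then \eqref{eq:key} holds: by monotonicity of $\varrho'$ when $v_k\le A_k$, and by Lemma~\ref{lem:key} otherwise. Multiplying \eqref{eq:key} by $d_k$ and using concavity gives
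\[
d_k\le b\,\varrho'(v_k)(v_k-v_{k+1})\le b\big(\varrho(v_k)-\varrho(v_{k+1})\big).
\]
If $d_k\,\varrho'(A_k)\le1$, then $d_k\le1/\varrho'(A_k)$. In both cases,
\begin{equation}\label{eq:step}
\dist(x_k,x_{k+1})\le b\,d_k\le E_k-E_{k+1}.
\end{equation}

It follows that
\[
\min\{\dist(x_k,\bar x),\tau\}+E_k
\]
is nonincreasing for $k\ge k_0$. Indeed, \eqref{eq:step} applies when $\dist(x_k,\bar x)<\tau$, and otherwise the minimum already has its largest possible value. This nonnegative sequence tends to $0$ along a subsequence, so it tends to $0$. Thus $x_k\to\bar x$.

Now \eqref{eq:step} holds for all large $k$, and summing it yields
\begin{equation}\label{eq:tail}
\dist(x_k,\bar x)\le\sum_{i\ge k}\dist(x_i,x_{i+1})\le E_k .
\end{equation}
Finally, $\dist(0,\partial F(x_{k+1}))\le b\,d_k\to0$, so $0\in\partial F(\bar x)$ by (R3).
\end{proof}

\noindent\textbf{Remark:}
With bounded step sizes, Theorem~\ref{thm:convergence} contains \cite[Theorem 4.7]{RPGIO}. Condition \eqref{eq:summable} is the summability hypothesis of that theorem. Its compactness assumption is needed only to supply $\bar x$, and its quasi-additivity assumption is not needed at all.

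\medskip
\noindent\textbf{Example 1.} (Unbounded step sizes for $q=0$)
Let $\M=\mathbb{R}/2\pi\mathbb{Z}$, $R_x(\eta)=x+\eta$ and $f=h=0$. The KL property holds vacuously with any $\varrho$, and we take the quasi-additive function $\varrho(u)=\sqrt u$. Put
\[
q=0,\quad \delta_k=(k+2)^{-4},\quad L_k=\delta_k/2,\quad t_k=1/\delta_k,\quad g_k=(-1)^k\delta_k .
\]
Then \eqref{eq:oracle} reads $0\le\delta_k\big(\eta/2+(-1)^k\big)^2$. Moreover, $t_k\ge1$, $t_kL_k=\frac12$ and $|g_k|\le\delta_k^{1/2}$, and \eqref{eq:summable} holds because $A_k=\bigO(k^{-3})$. So all the stated hypotheses of \cite[Theorems 4.7 and 4.9]{RPGIO} are satisfied. However, $\eta_k=-t_kg_k=(-1)^{k+1}$, and the iterates alternate between two points.

\subsection{Convergence rate under the Riemannian KL property}

To obtain the rates, we raise the KL exponent until it matches the decay of the errors. After this, only one case remains.

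\begin{thm}\label{thm:rate}
Let Assumption~\ref{assump} hold, and let $F$ have the KL property at an accumulation point $\bar x$ of $\{x_k\}$ with $\varrho(u)=cu^{1-\theta}$, where $c>0$ and $\theta\in(0,1)$. Suppose that $\delta_k=\bigO(k^{-p})$ with $r:=\frac{2p}{2-q}>2$. Then
\[
\dist(x_k,\bar x)=
\begin{cases}
\bigO\big(k^{-(r/2-1)}\big) & \text{if } r(2\theta-1)\le2\theta,\\[2pt]
\bigO\big(k^{-\frac{1-\theta}{2\theta-1}}\big) & \text{if } r(2\theta-1)>2\theta .
\end{cases}
\]
\end{thm}

\begin{proof}
Put
\[
\alpha:=\max\Big\{2\theta-1,\ \frac1{r-1}\Big\}\in(0,1).
\]
The assertion is that $\dist(x_k,\bar x)=\bigO\big(k^{-\frac{1-\alpha}{2\alpha}}\big)$, and we have $A_k=\bigO(k^{1-r})=\bigO(k^{-1/\alpha})$.

Since $\frac{1+\alpha}2\ge\max\{\theta,\frac12\}$, we may take $\varepsilon\le1$ and replace $\varrho$ by the desingularizing function with
\[
\varrho'(u)=C\,u^{-\frac{1+\alpha}2},\qquad C:=\max\{c,1\}.
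\]
It satisfies \eqref{eq:normal}. It also satisfies \eqref{eq:summable}, because $1/\varrho'(A_k)=\bigO\big(k^{-\frac{1+\alpha}{2\alpha}}\big)$ and $\frac{1+\alpha}{2\alpha}>1$. By Theorem~\ref{thm:convergence}, there is $k_1\ge k_0$ with $\dist(x_k,\bar x)<\tau$ for all $k\ge k_1$.

Choose $\mu>0$ so small that
\[
\mu\le\frac{\alpha}{(bC)^2},\qquad \mu k_1\le v_{k_1}^{-\alpha},\qquad
\mu(k+1)\le A_k^{-\alpha}\quad\text{for all }k .
\]
We show by induction that $v_k^{-\alpha}\ge\mu k$ for $k\ge k_1$. If $v_k\le A_k$, then $v_{k+1}^{-\alpha}\ge A_k^{-\alpha}\ge\mu(k+1)$. Otherwise, the convexity of $u^{-\alpha}$ and Lemma~\ref{lem:key} give
\[
v_{k+1}^{-\alpha}-v_k^{-\alpha}\ge\alpha\,v_k^{-1-\alpha}d_k^2
=\frac{\alpha}{C^2}\big(d_k\,\varrho'(v_k)\big)^2\ge\frac{\alpha}{(bC)^2}\ge\mu .
\]
Thus $v_k=\bigO(k^{-1/\alpha})$. Both terms of $E_k$ are therefore $\bigO\big(k^{-\frac{1-\alpha}{2\alpha}}\big)$, and \eqref{eq:tail} finishes the proof.
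\end{proof}

\noindent\textbf{Remark:}
In \cite[Theorem 4.9]{RPGIO} it is assumed that $\delta_k=(k+2)^{-p}$ and $r>1+1/\theta$, which implies $r>2$. When $r(2\theta-1)>2\theta$, the exponent obtained there is the same as ours. When $r(2\theta-1)\le2\theta$, it is $(r-1)\theta-1$, and
\[
\Big(\frac r2-1\Big)-\big((r-1)\theta-1\big)=\frac{2\theta-r(2\theta-1)}2\ge0 .
\]
So Theorem~\ref{thm:rate} implies that result, and improves it whenever $r(2\theta-1)<2\theta$. Our exponents are the constant-step analogues of those found in \cite[Theorem 4]{Qiu-2024} for smooth Euclidean problems with diminishing step sizes.

\medskip
\noindent\textbf{Example 2.} (Sharpness of the exponent $r/2-1$)
Take $\M$, $R$, $f$ and $h$ as in Example~1, and put $q=\rho=1$, $L_k=0$, $t_k=\frac12$ and $g_k=\delta_k=(k+2)^{-r/2}$ with $r\ge2$. Then \eqref{eq:oracle} and Assumption~\ref{assump} hold, and $x_{k+1}=x_k-\delta_k/2$. For $r>2$, the distance to the limit has exact order $k^{-(r/2-1)}$. For $r=2$, the iterates wind around the circle indefinitely.

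\section{Conclusion}

The KL analysis of RPG-IO reduces to the alternative in Lemma~\ref{lem:key}. Applied to $\varrho(v_k)$, it bounds each step by a telescoping difference and gives convergence. Applied to $v_k^{-\alpha}$, it gives the rates. The KL arguments use the algorithm only through Lemmas~\ref{lem:descent} and~\ref{lem:local}, so they apply to any method that satisfies the same two estimates.

\end{document}
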